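\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{opt}_{\mathcal{C}}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dl}{d_{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Second-Moment Analysis of Leverage Score Sampling for\\
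Constrained Active Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit constrained least squares, $\min_{x\in\cC}\norm{Ax-b}^2$, when each
entry of $b$ costs a query. Gajjar, Kumar, Makkar, Musco, and Zhou recently
showed that sampling $O(\deff(\cC)\log d/\eps^2)$ rows by
\emph{ellipsoid-regularized leverage scores} yields a $(1+\eps)$-approximate
solution, where $\deff(\cC)\le d$ is an effective dimension of the constraint.
Their proof rests on the matrix Bernstein inequality. We give a short proof of
the same theorem from the spectral theorem and Markov's inequality. The idea is
to \emph{count} the eigenvalues of the sampling error that lie above a
threshold. Resampling a single row shows that the expected count halves whenever
the squared threshold rises by a fixed amount. No matrix exponentials, high
moments, or nets are needed. The same argument covers the sharper $1/\eps$ rate
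for convex constraints, and in both results it replaces $\log d$ by
$\log(1+\deff(\cC))$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{active constrained linear regression}, a matrix $A\in\RR^{n\times d}$
and a set $\cC\subseteq\RR^d$ are known, while the labels $b\in\RR^n$ are
revealed only on request. Write
\[
\cL(x)\coloneqq\norm{Ax-b}^2,
\qquad
\opt\coloneqq\min_{x\in\cC}\cL(x).
\]
The task is to find $\hat x\in\cC$ with $\cL(\hat x)\le(1+\eps)\opt$ from few
labels, with no assumption on how $b$ was generated.

\textbf{Existing work on active regression.} Leverage score sampling solves the
unconstrained problem with $O(d\log d+d/\eps)$ labels
\citep{Sarlos2006,ChenPrice2019}. To exploit a constraint, \citet{Gajjar2026}
enclose $\cC$ in an ellipsoid and regularize the scores by its shape matrix,
extending the ridge leverage scores of \citet{AlaouiMahoney2015}. Their main
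result (their Theorem~6) is that, for an arbitrary closed $\cC$, the sampled
problem gives a $(1+\eps)$-approximation with probability $1-\delta$ once the
number of samples satisfies
\begin{equation}
\label{eq:source-general}
m\ge C\,\frac{\deff(\cC)}{\eps^2}\left(\log\frac d\delta+\frac1\delta\right).
\end{equation}
For convex $\cC$, their Theorem~8 lowers the requirement to
\begin{equation}
\label{eq:source-convex}
m\ge C\,\deff(\cC)\left(\log\frac d\delta+\frac1{\eps\delta}\right).
\end{equation}

\textbf{Existing proofs of the embedding step.} The hard step in both results is
a one-sided subspace embedding: the sample must not underestimate $\norm{Ax}^2$
by much in any direction. \citet{Gajjar2026} obtain it from
\citet[Theorem~2]{AlaouiMahoney2015}. That theorem is derived from the matrix
Bernstein inequality of \citet{Tropp2012}, which in turn uses the concavity
theorem of \citet{Lieb1973}.

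Other known tools could be substituted. \citet{Rudelson1999} uses the
noncommutative Khintchine inequality, while \citet{AhlswedeWinter2002} and
\citet{Oliveira2010} use the Golden--Thompson inequality. The elementary
treatment of \citet{Tropp2015b} combines symmetrization, a trace inequality for
matrix powers, and moments of order $\log d$. Closest to our work is the method
of exchangeable pairs of \citet{Mackey2014}, which extends that of
\citet{Chatterjee2007} to matrices. It uses a mean value trace inequality to
derive a differential inequality for $\EE\tr e^{\theta Y}$, where $Y$ is the
sampling error, then integrates it and optimizes over $\theta$.

All of these routes control the extreme eigenvalue through an exponential or a
high power of $Y$. The rest of the regression analysis needs only a variance
calculation. \emph{Can second moments carry the entire proof?}

\textbf{Our approach.} The obvious attempt fails. Chebyshev's inequality for the
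Frobenius norm of $Y$ charges for all $d$ eigenvalues, and so needs on the order
of $d^2$ samples. We instead compute a second moment of only the part of $Y$
above a threshold $s$. This charges only for the eigenvalues above $s$, and it
shows that, in expectation, at most half of them exceed a slightly higher
threshold. After logarithmically many halvings, none is likely to be left.

\subsection{Our contributions}

\textbf{A self-contained proof for arbitrary constraints.}
Theorem~\ref{thm:general} gives the guarantee \eqref{eq:source-general} for the
same algorithm and the full range of parameters. Its proof has one lemma, the
halving step (Lemma~\ref{lem:halving}), and cites no outside result.

\textbf{Convex constraints from the same inequality.} The proof passes through
one bound on the excess loss, which has a free parameter. A second choice of that
parameter gives \eqref{eq:source-convex}; see Theorem~\ref{thm:convex}.

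\textbf{No dependence on the ambient dimension.} The halving starts from the sum
of the scores, so $d$ does not appear in our bounds. This strengthening could
also be obtained from the intrinsic-dimension matrix Bernstein inequality
\citep{Minsker2017,Tropp2015a}, as \citet{MuscoMusco2017} do for ridge leverage
scores. Here it takes no additional step.

\textbf{Relation to earlier techniques.} What we believe to be new is the proof
of Lemma~\ref{lem:halving} by truncating the spectrum and counting. Its
resampling identity is the basic identity of Stein's exchangeable pairs
\citep[Lemma~2.4]{Mackey2014}. Its expansion in two eigenbases is the device
behind Klein's inequality and \citet[Lemma~3.4]{Mackey2014}. For scalar random
variables, recursions from one threshold to the next appear in
\citet{GromovMilman1983} and \citet{ArratiaBaxendale2015}. In a similar spirit to
ours, \citet{MourtadaRosasco2022} use exchangeability in place of matrix
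concentration to bound the expected risk of ridge regression. Our passage from
the embedding to the loss condenses that of \citet{Gajjar2026}, and the variance
bound in it is due to \citet{DrineasKannanMahoney2006}.

\section{Preliminaries}
\label{sec:preliminaries}

\textbf{Notation.} The rows of $A$ are $a_1^\top,\dots,a_n^\top$. For symmetric
matrices, $\inner{X}{Y}\coloneqq\tr(XY)$, and $X\preceq Y$ means that $Y-X$ is
positive semidefinite. Eigenvalues are counted with multiplicity, and
$t_+\coloneqq\max\{t,0\}$. We keep the standing assumptions of
\citet{Gajjar2026}: $A$ has rank $d$, the set $\cC$ is nonempty and closed, and
coordinates are translated so that
\[
\cC\subseteq\cE(Q)\coloneqq\{x:x^\top Qx\le1\}
\]
for a given $Q\succeq0$.

\textbf{Row sampling model.} Given probabilities $p_1,\dots,p_n$, draw
$J_1,\dots,J_m$ independently from $p$. The sampling matrix
$S\in\RR^{m\times n}$ has $t$-th row $e_{J_t}^\top/\sqrt{mp_{J_t}}$, so computing
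$Sb$ takes at most $m$ queries. The probabilities come from the following scores.

\begin{definition}[Ellipsoid-regularized leverage scores; \citealp{Gajjar2026}]
\label{def:scores}
For $\lambda\ge0$, let $H\coloneqq A^\top A+\lambda Q$. The score of row $i$ and
the sum of the scores are
\[
\ell_i\coloneqq a_i^\top H^{-1}a_i,
\qquad
\dl\coloneqq\sum_{i=1}^n\ell_i .
\]
\end{definition}

From $0\prec A^\top A\preceq H$ we get $0<\dl\le d$.

\textbf{The effective dimension.} \citet{Gajjar2026} use a value
$\lambda=\lambda_\star\le c_\lambda\frac{\eps}{1+\eps}\opt$, where $c_\lambda$ is
a small constant. They define $\deff(\cC)$ as the infimum of $d_{\lambda_\star}$
over all $Q\succ0$ with $\cC\subseteq\cE(Q)$, and they sample with a $Q$ for
which $d_{\lambda_\star}\le2\deff(\cC)$. We state our results for every $\lambda$
and $Q$, and then specialize to this choice.

\section{Constraint-informed sampling via second moments}
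\label{sec:main}

We analyze Algorithm~\ref{alg:sampling}. Our guarantees hold simultaneously for
all minimizers in its last step. A minimizer exists whenever $\cC$ is bounded,
and in particular whenever $Q\succ0$.

\begin{algorithm}[ht]
\caption{Sampling by ellipsoid-regularized scores \citep{Gajjar2026}}
\label{alg:sampling}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, an oracle for $b$, a set $\cC\subseteq\cE(Q)$, and
parameters $\lambda$ and $m$.
\State Draw $S\in\RR^{m\times n}$ with probabilities $p_i=\ell_i/\dl$.
\State Request the labels needed to form $Sb$.
\State \Return a minimizer $\hat x$ of $\norm{S(Ax-b)}^2$ over $x\in\cC$.
\end{algorithmic}
\end{algorithm}

One might hope to shorten the analysis by avoiding the embedding altogether. The
next example shows that the regression guarantee itself implies one.

\begin{example}[The guarantee contains an embedding]
\label{ex:embedding}
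Take $A^\top A=I$, $b=0$, and $\lambda=0$. Let $\cC$ consist of a unit vector
$x_0$ and the sphere $\norm{x}^2=1+2\eps$. The only $(1+\eps)$-approximate
solution is $x_0$, and the algorithm can return it only if
\[
(1+2\eps)\min_{\norm{x}=1}\norm{SAx}^2\ge\norm{SAx_0}^2 .
\]
The right side has mean $1$ and variance at most $d/m$. So if the algorithm
succeeds with probability $1-\delta$, then $(SA)^\top SA\succeq(1-3\eps)I$ with
probability at least $1-\delta-d/(m\eps^2)$.\hfill$\lozenge$
\end{example}

A simple proof of the guarantee therefore has to include a simple proof of the
embedding. We begin there.

\subsection{Counting undersampled directions}

In the following lemma, a large positive eigenvalue of $\Sigma-M$ marks a
direction that the sample underweights.

\begin{restatable}[Halving]{lemma}{halvinglemma}
\label{lem:halving}
Let $\tau>0$, and let $v_1,\dots,v_m\in\RR^d$ be i.i.d.\ with
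$\norm{v_t}^2\le\tau$. Put $M=\sum_{t=1}^m v_tv_t^\top$, and suppose that
$\Sigma=\EE M\preceq I$. Let $N(s)$ be the expected number of eigenvalues of
$\Sigma-M$ that exceed $s$, and let $s_k=4\sqrt{k\tau}$. Then, for every integer
$k\ge0$,
\[
N(s_{k+1})\le\tfrac12\min\{N(s_k),\,\tr\Sigma\}.
\]
Consequently, for every integer $k\ge1$, we have $\Sigma-M\preceq s_kI$ with
probability at least $1-2^{-k}\tr\Sigma$.
\end{restatable}

\textbf{Proof sketch.} Let $\mu_i$ be the eigenvalues of $\Sigma-M$. Resampling
$v_1$ turns the truncated second moment $\EE\sum_i\mu_i(\mu_i-s)_+$ into a
variance to which only the eigenvectors above $s$ contribute. This bounds it by
$4\tau N(s)$. For $s=s_k$, each eigenvalue above $s_{k+1}$ adds at least $8\tau$
to the same moment.

\subsection{The guarantee for arbitrary constraints}

After multiplication by $H^{-1/2}$, every row of $SA$ has squared length exactly
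$\dl/m$. Lemma~\ref{lem:halving} thus applies with $\tau=\dl/m$, and it leads to
the main result.

\begin{restatable}{theorem}{generalthm}
\label{thm:general}
There is an absolute constant $C$ with the following property. Let
$\cC\subseteq\cE(Q)$, $\lambda\ge0$, and $\eps,\delta\in(0,1)$. If
\[
m\ge C\,\frac{\dl}{\eps^2}\left(\log(1+\dl)+\frac1\delta\right),
\]
then with probability at least $1-\delta$ the output of
Algorithm~\ref{alg:sampling} satisfies
\[
\cL(\hat x)\le\opt+\eps\max\{\opt,\lambda\}.
\]
\end{restatable}

\textbf{Proof sketch.} The excess loss is at most the sampling error in a
quadratic term plus the sampling error in a linear term. Lemma~\ref{lem:halving}
bounds the first and a variance calculation bounds the second.
Appendix~\ref{app:general} proves the lemma and the theorem in full.

\textbf{Recovering the original statement.} Take $\lambda=\lambda_\star$ and $Q$
as in Section~\ref{sec:preliminaries}, with any $c_\lambda\le1$. Then
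\begin{equation}
\label{eq:specialize}
\lambda\le\eps\,\opt,
\qquad
\dl\le2\deff(\cC),
\qquad
\log(1+\dl)\le1+\log d\le\frac1\delta+\log\frac d\delta .
\end{equation}
Hence \eqref{eq:source-general}, with a large enough constant, implies the
hypothesis of Theorem~\ref{thm:general}, and the conclusion becomes
$\cL(\hat x)\le(1+\eps)\opt$. This is Theorem~6 of \citet{Gajjar2026}. Other
values of $\lambda$ give the additive version of their guarantee.

\subsection{The guarantee for convex constraints}

Under convexity an embedding of constant accuracy is enough, which saves a factor
of $1/\eps$.

\begin{restatable}{theorem}{convexthm}
\label{thm:convex}
There is an absolute constant $C$ with the following property. Let
$\cC\subseteq\cE(Q)$ be convex, $\lambda\ge0$, and $\eps,\delta\in(0,1)$. If
\[
m\ge C\,\dl\left(\log(1+\dl)+\frac1{\eps\delta}\right),
\]
then with probability at least $1-\delta$ the output of
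Algorithm~\ref{alg:sampling} satisfies
\[
\cL(\hat x)\le\opt+\max\{\eps\,\opt,\lambda\}.
\]
\end{restatable}

By \eqref{eq:specialize}, this contains the guarantee \eqref{eq:source-convex}.
The proof is in Appendix~\ref{app:convex}.

\section{Conclusion and future work}
\label{sec:conclusion}

Both guarantees for ellipsoid-regularized sampling follow from second moments,
and the logarithm in the sample size is the number of times an eigenvalue count
must be halved. We did not optimize constants, and we bounded only the side of
the spectrum that regression needs. One question is whether the count still
halves under dependent sampling schemes, where a row cannot be resampled freely.
Another is whether thresholding can be adapted to constraints, such as sparsity,
that no ellipsoid describes well.

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AhlswedeWinter2002}
R.~Ahlswede and A.~Winter.
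Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48(3):569--579, 2002.

\bibitem[Alaoui and Mahoney(2015)]{AlaouiMahoney2015}
A.~El Alaoui and M.~W. Mahoney.
Fast randomized kernel ridge regression with statistical guarantees.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Arratia and Baxendale(2015)]{ArratiaBaxendale2015}
R.~Arratia and P.~Baxendale.
Bounded size bias coupling: a Gamma function bound, and universal
Dickman-function behavior.
\emph{Probability Theory and Related Fields}, 162, 2015. arXiv:1306.0157.

\bibitem[Chatterjee(2007)]{Chatterjee2007}
S.~Chatterjee.
Stein's method for concentration inequalities.
\emph{Probability Theory and Related Fields}, 138:305--321, 2007.

\bibitem[Chen and Price(2019)]{ChenPrice2019}
X.~Chen and E.~Price.
Active regression via linear-sample sparsification.
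In \emph{Conference on Learning Theory}, pages 663--695, 2019.

\bibitem[Drineas et~al.(2006)]{DrineasKannanMahoney2006}
P.~Drineas, R.~Kannan, and M.~W. Mahoney.
Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication.
\emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem[Gajjar et~al.(2026)]{Gajjar2026}
A.~Gajjar, S.~Kumar, A.~Makkar, C.~Musco, and Y.~Zhou.
Improved leverage score sampling for constrained active linear regression.
arXiv:2611.23801, 2026.

\bibitem[Gromov and Milman(1983)]{GromovMilman1983}
M.~Gromov and V.~D. Milman.
A topological application of the isoperimetric inequality.
\emph{American Journal of Mathematics}, 105(4):843--854, 1983.

\bibitem[Lieb(1973)]{Lieb1973}
E.~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\emph{Advances in Mathematics}, 11:267--288, 1973.

\bibitem[Mackey et~al.(2014)]{Mackey2014}
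L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{Annals of Probability}, 42(3):906--945, 2014.

\bibitem[Minsker(2017)]{Minsker2017}
S.~Minsker.
On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statistics \& Probability Letters}, 127:111--119, 2017.

\bibitem[Mourtada and Rosasco(2022)]{MourtadaRosasco2022}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
arXiv:2203.08564, 2022.

\bibitem[Musco and Musco(2017)]{MuscoMusco2017}
C.~Musco and C.~Musco.
Recursive sampling for the Nystr\"om method.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Oliveira(2010)]{Oliveira2010}
R.~I. Oliveira.
Sums of random Hermitian matrices and an inequality by Rudelson.
\emph{Electronic Communications in Probability}, 15:203--212, 2010.

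\bibitem[Rudelson(1999)]{Rudelson1999}
M.~Rudelson.
Random vectors in the isotropic position.
\emph{Journal of Functional Analysis}, 164(1):60--72, 1999.

\bibitem[Sarl\'os(2006)]{Sarlos2006}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{Symposium on Foundations of Computer Science}, pages 143--152, 2006.

\bibitem[Tropp(2012)]{Tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem[Tropp(2015a)]{Tropp2015a}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
arXiv:1501.01571, 2015.

\bibitem[Tropp(2015b)]{Tropp2015b}
J.~A. Tropp.
The expected norm of a sum of independent random matrices: An elementary
approach. arXiv:1506.04711, 2015.

\end{thebibliography}

\appendix

\clearpage
\section{Proofs for arbitrary constraints}
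\label{app:general}

\halvinglemma*

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Fix $k\ge0$ and write $s=s_k$. Let $Y=\Sigma-M$ have eigenvalues $\mu_i$ and
orthonormal eigenvectors $w_i$, and set
\[
P\coloneqq\sum_{i:\,\mu_i>s}w_iw_i^\top,
\qquad
F\coloneqq\sum_i(\mu_i-s)_+\,w_iw_i^\top .
\]
We bound $\EE\inner{Y}{F}$ from above and then from below.

\emph{Resampling.} Let $v_0$ be one more independent sample, and write
$X_t=v_tv_t^\top$. A prime will denote the same object computed with $v_0$ in
place of $v_1$, so that $\Delta\coloneqq Y-Y'=X_0-X_1$. Each of $R=F$ and $R=P$
is a function of $M$, hence independent of $v_0$ and symmetric in
$v_1,\dots,v_m$. Therefore
\begin{equation}
\label{eq:symmetry}
m\,\EE\inner{X_0}{R}=\EE\inner{\Sigma}{R},
\qquad
m\,\EE\inner{X_1}{R}=\EE\inner{M}{R}.
\end{equation}
Swapping $v_0$ and $v_1$ preserves the joint distribution, exchanges primed and
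unprimed objects, and negates $\Delta$. Together with \eqref{eq:symmetry}, this
gives
\begin{equation}
\label{eq:resampling}
\EE\inner{Y}{F}=m\,\EE\inner{\Delta}{F}=\frac m2\,\EE\inner{\Delta}{F-F'}.
\end{equation}

\emph{Upper bound.} For all $i$ and $j$,
\[
w_i^\top\Delta w'_j=(\mu_i-\mu'_j)\,w_i^\top w'_j,
\qquad
w_i^\top(F-F')w'_j=\bigl((\mu_i-s)_+-(\mu'_j-s)_+\bigr)\,w_i^\top w'_j .
\]
The second number is no larger than the first in absolute value, and it vanishes
unless $\mu_i>s$ or $\mu'_j>s$. Multiplying the two and summing over $i$ and $j$
yields
\[
\inner{\Delta}{F-F'}
\le\sum_{i:\,\mu_i>s}\norm{\Delta w_i}^2+\sum_{j:\,\mu'_j>s}\norm{\Delta w'_j}^2
=\inner{\Delta^2}{P+P'}.
\]
By the swap, $P$ and $P'$ contribute equally in expectation. Also,
$\Delta^2=2X_0^2+2X_1^2-(X_0+X_1)^2\preceq2\tau(X_0+X_1)$. So
\eqref{eq:resampling} and \eqref{eq:symmetry} give
\begin{equation}
\label{eq:upper}
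\EE\inner{Y}{F}
\le m\,\EE\inner{\Delta^2}{P}
\le2\tau\,\EE\inner{\Sigma+M}{P}
\le4\tau\,\EE\inner{\Sigma}{P}
\le4\tau\min\{N(s_k),\,\tr\Sigma\}.
\end{equation}
The third inequality holds because $\inner{\Sigma-M}{P}=\sum_{\mu_i>s}\mu_i\ge0$.
The fourth uses $\Sigma\preceq I$, $P\preceq I$, and $\EE\tr P=N(s_k)$.

\emph{Lower bound.} All terms of $\inner{Y}{F}=\sum_i\mu_i(\mu_i-s_k)_+$ are
nonnegative, and a term with $\mu_i>s_{k+1}$ is at least
$s_{k+1}(s_{k+1}-s_k)\ge\frac12(s_{k+1}^2-s_k^2)=8\tau$. Thus
$\EE\inner{Y}{F}\ge8\tau N(s_{k+1})$, and comparing with \eqref{eq:upper} proves
the first claim.

By induction, $N(s_k)\le2^{-k}\tr\Sigma$ for $k\ge1$. The second claim follows
because some eigenvalue exceeds $s_k$ with probability at most $N(s_k)$.
\end{proof}

\generalthm*

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k\coloneqq\lceil\log_2(1+2\dl/\delta)\rceil\le\log_2(1+\dl)+2/\delta$. For a
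parameter $\alpha>0$ to be chosen at the end, suppose that
\begin{equation}
\label{eq:sample-size}
m\ge\dl\left(\frac{16k}{\alpha^2}+\frac{8}{\alpha\eps\delta}\right).
\end{equation}
Fix a minimizer $x^\star$ of $\cL$ over $\cC$, and put $r=Ax^\star-b$ and
$\Psi=AH^{-1/2}$. Define the sampling errors
\[
Y\coloneqq\Psi^\top(I-S^\top S)\Psi,
\qquad
h\coloneqq\Psi^\top(I-S^\top S)r .
\]

Row $i$ of $\Psi$ has squared length $\ell_i$. The matrix $\EE[S^\top S]$ is
diagonal with entries $\mathbf 1\{\ell_i>0\}$, so $Y$ and $h$ have mean zero. The
rows $v_1,\dots,v_m$ of $S\Psi$ are i.i.d.\ with squared length
$\tau\coloneqq\dl/m$. Thus $Y=\Sigma-M$ as in Lemma~\ref{lem:halving}, with
$\Sigma=\Psi^\top\Psi\preceq I$ and $\tr\Sigma=\dl$. Moreover, $-h$ is the
centered sum of the independent vectors $(Sr)_tv_t$, so
$\EE\norm{h}^2\le\tau\,\EE\norm{Sr}^2\le\tau\,\opt$. By Lemma~\ref{lem:halving},
Markov's inequality, and \eqref{eq:sample-size}, each of the bounds
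\[
Y\preceq4\sqrt{k\tau}\,I\preceq\alpha I,
\qquad
\norm{h}^2\le\frac{2\tau}{\delta}\,\opt\le\frac{\alpha\eps}{4}\,\opt
\]
fails with probability at most $\delta/2$. Assume that both hold.

Let $u=\hat x-x^\star$ and $z=H^{1/2}u$. Then $Au=\Psi z$, and
$\norm{z}^2\le\norm{Au}^2+4\lambda$ because $\hat x,x^\star\in\cE(Q)$. The excess
loss is $G\coloneqq\norm{\Psi z+r}^2-\norm{r}^2\ge0$. Its sampled counterpart
$\norm{S(\Psi z+r)}^2-\norm{Sr}^2$ is at most zero by the choice of $\hat x$.
Subtracting it from $G$ gives
\begin{equation}
\label{eq:excess}
G\le z^\top Yz+2z^\top h
\le2\alpha\norm{z}^2+\frac{\norm{h}^2}{\alpha}
\le2\alpha\norm{Au}^2+8\alpha\lambda+\frac\eps4\,\opt .
\end{equation}

Now take $\alpha=\eps/32$, for which the hypothesis on $m$ implies
\eqref{eq:sample-size} when $C$ is large enough. Since
$\norm{Au}^2\le2\cL(\hat x)+2\cL(x^\star)=2G+4\,\opt$, inequality
\eqref{eq:excess} gives $G\le\frac18G+\frac\eps2\opt+\frac\eps4\lambda$. Hence
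$G\le\eps\max\{\opt,\lambda\}$.
\end{proof}

\section{Proof for convex constraints}
\label{app:convex}

\convexthm*

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
In the preceding proof, take $\alpha=1/16$. The hypothesis on $m$ again implies
\eqref{eq:sample-size}, so \eqref{eq:excess} holds with probability at least
$1-\delta$. The segment from $x^\star$ to $\hat x$ lies in $\cC$, so the
derivative of $\cL$ at $x^\star$ along it, $2r^\top Au$, is nonnegative. Thus
$\norm{Au}^2=G-2r^\top Au\le G$, and \eqref{eq:excess} gives
$G\le\frac18G+\frac12\lambda+\frac\eps4\opt$. Hence
$G\le\max\{\eps\,\opt,\lambda\}$.
\end{proof}

\end{document}
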